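# Backtracking can keep the relaxed augmented Lagrange method from converging

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed augmented Lagrange method alternates one projected gradient step, found by backtracking from a fixed trial step, with one dual step, while the penalty weight grows. We show that its best-iterate guarantees cannot be upgraded to convergence of the iterates, even for semialgebraic data. For every backtracking factor $\theta<1/2$, we construct a semialgebraic program of any prescribed finite smoothness, with six variables and three independent linear constraints. When the method is started at a suitable large index from an open set of points, its iterates are bounded and cluster on a whole segment. This holds for the original parameter schedule. More generally, it holds for penalty weights of order $k^a$ with rational $a\in(0,2/3)$ and dual step sizes $O(k^{a-1-\delta})$ with $\delta>0$, including the quadratic penalty method. The cause is a resonance between the penalty and the backtracking grid: with conservative steps, the same starting points give convergence.

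**Keywords** Non-convex · Augmented Lagrangian · Line search · Semialgebraic · Counterexample

**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 65K05 · 14P10

## 1 Introduction

Single-loop methods are attractive for large constrained problems because they never solve a subproblem. We study how much can be guaranteed for one such method on the program

$$\min_u h(u)\quad\text{subject to}\quad A(u)=b,\quad u\in C, \tag{1}$$

where $h:\mathbb R^d\to\mathbb R$ has a $\lambda_h$-Lipschitz gradient, $A:\mathbb R^d\to\mathbb R^m$ has a $\lambda_A$-Lipschitz Jacobian, and $C$ is closed and convex. The augmented Lagrangian of Program (1) is

$$\mathcal L_\beta(u,y)=h(u)+\langle A(u)-b,y\rangle+\frac{\|A(u)-b\|^2}{2\beta}. \tag{2}$$

The *relaxed augmented Lagrange method* of [1] takes one projected gradient step on $\mathcal L_{\beta_k}(\cdot,y_k)$, followed by a dual step of size $1/\sigma_{k+1}$. Theorem 2 of [1] treats backtracking steps and the schedule $\beta_k=\beta/\sqrt k$, $\sigma_k=\beta k$. Under a nonconvex Slater's condition, it bounds the smallest squared gradient mapping and the smallest feasibility gap over a late window of iterations by $\tilde O(k^{-1/2})$.

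The customary next step is to assume semialgebraic data and conclude that bounded iterates converge. This works for gradient descent with backtracking [2,4] and for augmented Lagrangian methods whose penalty is eventually constant [6,9]. It has recently been achieved for some methods with unbounded penalty [14,15]. It is therefore natural to expect it for the method of [1].

**Contributions.** We show that this improvement is impossible when the backtracking factor is below $1/2$ (Theorem 1). Our instance is semialgebraic, has linear constraints, and satisfies the nonconvex Slater's condition everywhere. For suitable large starting indices, the failure occurs on an open set of starting points. It cannot be repaired by shrinking or removing the dual steps, and there is such an instance for every rational penalty exponent in $(0,2/3)$.

The proof rests on an analysis of backtracking against a slowly growing curvature. The accepted steps are usually of order $\beta_k$. Each time the inverse curvature approaches a point of the backtracking grid, however, a burst of much longer steps occurs. Our objective converts these bursts into an oscillation of fixed amplitude. Proposition 1 confirms that the line search is responsible.

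## 2 Preliminaries

**Notation.** The norm is Euclidean, $P_C$ is the projection onto $C$, $T_C(u)$ is the tangent cone at $u$, and $t_+=\max\{t,0\}$. Iterations are indexed by $k\ge k_0$. The constants in $O(\cdot)$ and $\asymp$ may depend on the instance and the fixed parameters, but not on $k_0$ or $k$. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$. All lemmas are asserted for sufficiently large $k_0$.

**Semialgebraic Functions.** A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Continuous semialgebraic functions have the Kurdyka–Łojasiewicz (KL) property, on which the usual convergence proofs rely [4].

**Nonconvex Slater's Condition.** With its auxiliary subspace taken to be $\mathbb R^d$, the condition of [1] asks for $\rho,\eta_{\min}>0$ such that

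$$\|P_{T_C(u)}(DA(u)^\top y)\|\ge\eta_{\min}\|y\|\quad\text{for all } y \text{ and all } u\in C \text{ with }\|A(u)-b\|\le\rho. \tag{3}$$

If $C=\mathbb R^d$ and $A$ is linear and onto, then (3) holds for every $\rho$. The restriction in [1] on the diameter of $C$ is then void, because $\lambda_A=0$. We only need this case.

**Line Search.** Fix $\gamma_0>0$ and $\theta\in(0,1)$, and let $g=\nabla_u\mathcal L_\beta(u,y)$. For $C=\mathbb R^d$, the gradient mapping is $g$, and the line search of [1, Lemma 2] returns the largest $\gamma\in\{\gamma_0,\gamma_0\theta,\gamma_0\theta^2,\dots\}$ such that

$$\mathcal L_\beta(u-\gamma g,y)\le\mathcal L_\beta(u,y)-\frac\gamma2\|g\|^2. \tag{4}$$

## 3 Algorithm & Non-convergence

### 3.1 Algorithm

For positive $\beta,\sigma,a,\delta$, we allow the schedules

$$\beta_k=\beta k^{-a},\qquad \sigma k^{1-a+\delta}\le\sigma_k\le\infty. \tag{5}$$

The schedule of [1, Theorem 2] has $a=\delta=1/2$. Taking $\sigma_k=\infty$ and $y_{k_0}=0$ gives the quadratic penalty method.

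**Algorithm 1.** Input: $(u_{k_0},y_{k_0})$. For $k=k_0,k_0+1,\dots$

1. Compute $g_k=\nabla_u\mathcal L_{\beta_k}(u_k,y_k)$ and obtain $\gamma_k$ from the line search (4).
2. Set $u_{k+1}=u_k-\gamma_kg_k$.
3. Set $y_{k+1}=y_k+(A(u_{k+1})-b)/\sigma_{k+1}$.

### 3.2 Non-convergence

From now on,

$$u=(x,v,w,z)\in\mathbb R\times\mathbb R\times\mathbb R\times\mathbb R^3,\qquad A(u)=\alpha z,\qquad b=0,\qquad C=\mathbb R^6. \tag{6}$$

Thus (3) holds with $\eta_{\min}=\alpha$. Our main result is proved in Appendix D.

**Theorem 1** *Fix $\theta\in(0,1/2)$, positive $\gamma_0,\beta,\sigma,\delta$, a rational $a\in(0,2/3)$, and an integer $r\ge2$. There exist $\alpha>0$ and a semialgebraic $C^r$ function $h:\mathbb R^6\to\mathbb R$, with bounded and Lipschitz gradient, that have the following property.*

*For infinitely many $k_0$, there is an open set $\mathcal O\subset\mathbb R^6\times\mathbb R^3$, containing points with $y=0$, such that every run of Algorithm 1 that starts in $\mathcal O$ and obeys (5) satisfies:*

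1. *The sequence $u_k$ is bounded, $y_k$ converges, $g_k\to0$, and $\|A(u_k)\|=O(k^{-a})$. Every cluster point of $u_k$ is a global minimizer of Program (1).*
2. *Every point $(0,0,w,0)$ with $|w|\le3/2$ is a cluster point of $u_k$. In particular, $u_k$ does not converge.*

The next result, proved in Appendix E, isolates the role of the line search.

**Proposition 1** *The indices $k_0$ and sets $\mathcal O$ in Theorem 1 can be chosen so that the following also holds. If the line search is replaced with $\gamma_k=\beta_k/(2\alpha^2)$, then every step satisfies (4), and $u_k$ converges to a global minimizer from every point of $\mathcal O$.*

*Remark 1* The instance depends on $\theta,\gamma_0,\beta,a,r$, but not on the dual steps. As in [1, Theorem 2], the index $k_0$ is large. We do not settle the cases $\theta\ge1/2$ or $a\ge2/3$, nor the case of polynomial $h$.

### 3.3 Resonance of the line search

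Let $\theta<1/2$ and $a<2/3$. The penalty has curvature $\mu_k=\alpha^2/\beta_k$ in the variable $z$. Write $g_k=(p_k,q_k)$, where

$$p_k=\nabla_{(x,v,w)}h(u_k),\qquad q_k=\nabla_zh(u_k)+\alpha y_k+\mu_kz_k.$$

Set $s_k=\gamma_k\mu_k$ and $c_k=\|q_k\|/\|g_k\|$, with $c_k=0$ if $g_k=0$.

For $g_k\neq0$, a trial step $\gamma$ passes (4) exactly when $\gamma(\mu_kc_k^2+\vartheta)\le1$, where $\vartheta\in[-\lambda_h,\lambda_h]$ comes from the Taylor remainder of $h$. Hence every $\gamma\le1/(\mu_k+\lambda_h)$ passes. Moreover, $\gamma_k$ passes, and $\gamma_k/\theta$ fails unless $\gamma_k=\gamma_0$. Therefore

$$s_kc_k^2\le1+\lambda_h\gamma_k,\qquad\text{and}\qquad s_kc_k^2>\theta-\lambda_h\gamma_k\ \text{ if }\gamma_k<\gamma_0. \tag{7}$$

The updates give

$$q_{k+1}=(1-s_k)q_k+\nabla_zh(u_{k+1})-\nabla_zh(u_k)+\Big(\frac{\mu_{k+1}}{\mu_k}-1+\frac{\beta_k}{\sigma_{k+1}}\Big)\mu_kz_{k+1}.$$

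By (5), the last parenthesis lies in $[0,1/k]$. Consequently, whenever

$$\|\mu_kz_{k+1}\|\le2, \tag{8}$$

we have

$$\|q_{k+1}-(1-s_k)q_k\|\le\frac2k+\lambda_h\gamma_k\|g_k\|,\qquad\|p_{k+1}-p_k\|\le\lambda_h\gamma_k\|g_k\|. \tag{9}$$

The inverse curvature meets the grid point $\gamma_0\theta^n$ at the real time

$$t_n=\big(\beta/(\alpha^2\gamma_0\theta^n)\big)^{1/a}.$$

Let $T_n=\lceil t_n\rceil$, and call $T_n\le k<T_{n+1}$ *period $n$*. We always take $k_0=T_{n_0}$ with $n_0$ large. With $\Theta=\log(1/\theta)$, the *phase* of an index in period $n$ is

$$\phi_k=a\log(k/t_n)\in[0,\Theta),\qquad\text{and it satisfies}\qquad\log s_k\equiv\phi_k\pmod\Theta. \tag{10}$$

We fix $\alpha$ so that

$$\operatorname{dist}(t_n,\mathbb Z)\ge1/t_n\quad\text{for all large }n. \tag{11}$$

Almost every $\alpha$ qualifies. Indeed, $t_n=t_0\theta^{-n/a}$, and the values of $t_0$ in a compact subinterval of $(0,\infty)$ that violate the $n$th inequality have measure $O(\theta^{n/a})$. The Borel–Cantelli lemma applies.

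Fix $\varepsilon\in(0,1/20]$. The next three lemmas, proved in Appendices A–C, describe one period: a short step occurs early, short steps then persist, and a burst occurs at the end. We write $z_k=(z_{k,1},z_{k,2},z_{k,3})$, and similarly for $y_k$.

**Lemma 1** *Suppose that $h(u)+z_2$ does not depend on the coordinates $z_2,z_3$, and let*

$$W_k=\det\begin{pmatrix}z_{k,2}&\alpha y_{k,2}-1\\ z_{k,3}&\alpha y_{k,3}\end{pmatrix}.$$

*Assume that $|W_{k_0}|\ge e^{-k_0}$, and that $|W_k|\le1$ at the first index of period $n$ with $\phi_k>2\varepsilon$. Then some index of period $n$ has $\phi_k\in[\varepsilon,2\varepsilon]$ and $\gamma_k\le\mu_k^{-1/2}$.*

**Lemma 2** *Let $K=16/(\varepsilon\sqrt\theta)$. Suppose that (8) holds, $\phi_k\in[\varepsilon,\Theta-\varepsilon]$, $\gamma_k\le\mu_k^{-1/2}$, and $\|g_k\|\ge K/k$. Then $\gamma_{k+1}=O(1/\mu_{k+1})$. In particular, $\gamma_{k+1}\le\mu_{k+1}^{-1/2}$.*

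**Lemma 3** *Fix $\chi\in(0,1/8]$. Let $I$ be the set of indices of period $n$ with $\phi_k>\Theta-\varepsilon$, and let $\mu=1/(\gamma_0\theta^{n+1})$. Suppose that every $k\in I$ satisfies (8),*

$$\|p_k\|\ge\sqrt{\mu_k}/k,\qquad\text{and}\qquad\|q_k\|\le\mu_k^{3/4}\|p_k\|.$$

*Then $\sum_{k\in I}\gamma_k\ge t_{n+1}\,\mu^{-1/2-3\chi}$.*

Under these hypotheses, the steps in the middle of a period add up to $O(k/\mu_k)$. Those in the burst add up to almost $k/\sqrt{\mu_k}$, or more.

### 3.4 The instance

Choose an even $N\ge14$ such that $E=N/a$ is an integer, and an integer $D$ with

$$\max\{N+2r,\ E-N+2\}<D<E-N/2-1. \tag{12}$$

This is possible for large $N$ because $a<2/3$. For $a=1/2$ and $r=2$, one can take $(N,D,E)=(14,19,28)$.

We use three semialgebraic $C^r$ functions of one variable. The first two are

$$S(t)=\frac{\int_0^t(1-s^2)_+^r\,ds}{\int_0^1(1-s^2)^r\,ds},\qquad Q(w)=\frac{(2-w)_+^{r+1}}{1+(2-w)_+^{r+1}}.$$

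Thus $S$ is odd, $S'>0$ on $(-1,1)$, and $S=1$ on $[1,\infty)$. Also $Q'<0$ on $(-\infty,2)$ and $Q=0$ on $[2,\infty)$. The third function $B$ is even, equals $(\eta^2-4)^2$ for $|\eta|\le3$, and is constant for $|\eta|\ge4$. For $\kappa>0$, set

$$F(\eta,w,\varrho)=B(\eta)+\frac{1+S(\eta)}2Q(w)+\frac{1-S(\eta)}2Q(-w)+\kappa(1-\varrho)S(2\eta/5)S(w). \tag{13}$$

This function is invariant under $(\eta,w)\mapsto(-\eta,-w)$, so each property below has a mirror image.

**Lemma 4** *There exist $\kappa>0$ and $\varepsilon\in(0,1/20]$ such that:*

- **(F1)** *$\partial_\eta F\ge1$ for $5/2\le\eta\le3$.*
- **(F2)** *Let $|1-\varrho|\le6\varepsilon$. Then $\partial_\eta F\le-1$ for $1\le\eta\le3/2$. For $\eta\ge1$, we have $\partial_wF\le Q'(w)/2\le0$, and $\partial_wF=0$ if $w\ge2$.*
- **(F3)** *Let $w\ge1$. If $\varrho\le1$, then $\partial_\eta F\ge1$ for $-3/2\le\eta\le-1$. If $\varrho\le4/5$, then $\partial_\eta F\ge1$ for $-3/2\le\eta\le3$.*

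*Proof* We have $B'\le-10$ on $[1,3/2]$ and $B'\ge9$ on $[9/4,3]$. The two middle terms of (13) have bounded $\eta$-derivative, which vanishes for $|\eta|\ge1$. The $\eta$-derivative of the last term vanishes for $|\eta|\ge5/2$, and it is nonnegative when $w\ge1$ and $\varrho\le1$. This gives (F1) and the first part of (F3).

On $[-3/2,9/4]$, the factor $S'(2\eta/5)$ is bounded away from zero, so a large $\kappa$ gives the rest of (F3). Finally, $S'(w)=0$ for $|w|\ge1$, while $Q'$ is negative on $[-1,1]$. A small $\varepsilon$ therefore gives (F2). ∎

With this $\varepsilon$ and with $K$ from Lemma 2, let

$$K_0=K(2\alpha^2/\beta)^{1/a},\qquad K_1=K(4/\theta)^{1/a},\qquad\Delta=\gamma_0K_1(1+\Theta/a),\qquad R=4+2\Delta.$$

For $x>0$, put $\eta=v/x^2$ and $\varrho=z_1/x^N$, and define

$$\Phi(x,v,w,z_1)=\frac{x^D}D-\frac{z_1x^{D-N}}{D-N}+x^{D+1}F(\eta,w,\varrho)-K_0x^ES(\eta)\,w. \tag{14}$$

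For $x\le0$, set $\Phi=0$.

Since $F$ is affine in $\varrho$, the function $\Phi$ is a sum of terms $x^jG(v/x^2,w)$ and $z_1x^jG(v/x^2,w)$. Here $j\ge D-N>2r$, and $\partial_\eta G=0$ for $|\eta|\ge4$. A derivative of order $i\le r$ of such a term is locally $O(x^{j-2i})$ as $x\downarrow0$. Hence $\Phi$ is $C^r$ and semialgebraic.

Moreover, $\Phi(x,v,w,0)\ge0$ near the segment $\Sigma=\{(0,0,w,0):|w|\le R\}$, because the term $x^D/D$ dominates. Choose a compactly supported semialgebraic $C^r$ function $\Psi(x,v,w,z_1)\ge0$ that equals $1$ near $\Sigma$ and satisfies $\Psi\Phi\ge0$ on $\{z_1=0\}$. The objective is

$$h(u)=-z_1-z_2+\Psi\Phi. \tag{15}$$

Its gradient is bounded and Lipschitz. It is nonnegative on the feasible set, so every feasible point with $x=0$ is a global minimizer.

*Remark 2* The variables act as a flip-flop with clock $x$, latch $\eta$, and output $w$. The iterates have $z_1\approx1/\mu_k$, and the clock is at rest when $\varrho\approx1$. During short steps $x$ cannot keep up, so $\varrho$ falls, and the latch is driven to the sign opposite to $w$. The burst restores $\varrho\approx1$, which locks the latch, and then carries $w$ to the latch's side. The last term of (14) supplies the gradient bound needed in Lemma 2.

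## 4 Related Work

Augmented Lagrangian methods with growing penalties and small dual steps were studied in [1,3,12], with guarantees on approximate stationarity. Convergence of the whole sequence under the KL property is established by Bolte, Sabach, and Teboulle [6] for a penalty that stabilizes, and by Liu, Deng, Wang, and Wen [9] for a fixed penalty.

The closest positive results allow the parameter to keep moving. Xu, Li, and Pong [15] prove whole-sequence convergence under a KL assumption for a quadratic penalty method with weights of order $k^a$, where $a\in(2/3,1)$. Tao [14] develops a KL framework for variable-smoothing methods. Our exponents lie just below the range in [15]. That theorem concerns its own scheme, however, so we do not claim that $2/3$ is a threshold for Algorithm 1. In continuous time, Daniilidis and Drusvyatskiy [8] show that bounded trajectories of semialgebraic sweeping processes have finite length.

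On the negative side, the classical non-convergent examples for descent methods [2,5] use functions that are not semialgebraic. For gradient descent with the line search (4) on a fixed function with Lipschitz gradient, a bounded non-convergent run requires this [4]. Tao [13] gives counterexamples to whole-sequence convergence for a different class of algorithms, the variable-smoothing full-splitting methods. We know of no earlier semialgebraic example in which backtracking makes a penalty or augmented Lagrangian method oscillate while conservative steps converge.

Two ideas are borrowed. It is well known for quadratics that shortened Cauchy steps can suppress a stiff gradient component and make much longer steps possible [7,10]. Lemma 3 shows that a growing penalty forces this to happen on a fixed grid. The conversion of periodic switching into sustained motion is familiar from master–slave flip-flops and from flashing ratchets [11].

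## References

1. *A relaxation of the augmented Lagrange method*. Manuscript.
2. P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
3. A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. arXiv:2311.00678, 2023.
4. H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.
5. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.
6. J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Mathematics of Operations Research*, 43(4):1210–1232, 2018.
7. Y.-H. Dai and Y.-X. Yuan. Alternate minimization gradient method. *IMA Journal of Numerical Analysis*, 23(3):377–393, 2003.
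8. A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581, 2014.
9. B. Liu, K. Deng, Z. Wang, and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
10. M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Computational Optimization and Applications*, 21:155–167, 2002.
11. P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.
12. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. arXiv:1906.11357, 2019.
13. M. Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.
14. M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306, 2026.
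15. J. Xu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

## A Proof of Lemma 1

Let $z'_k$ and $y'_k$ be the two columns in the definition of $W_k$. The updates read

$$z'_{k+1}=(1-s_k)z'_k-\gamma_ky'_k,\qquad y'_{k+1}=y'_k+\alpha^2z'_{k+1}/\sigma_{k+1}.$$

Hence $W_{k+1}=\det(z'_{k+1},y'_k)=(1-s_k)W_k$.

We first bound how much $|W_k|$ can shrink. For $k$ in period $l$, (10) gives $|\log s_k|\ge\min\{\phi_k,\Theta-\phi_k\}$. Thus, for a constant $c>0$,

$$\min\{1,|1-s_k|\}\ge c\,\operatorname{dist}(k,\{t_l,t_{l+1}\})/t_l.$$

The period contains $\asymp t_l$ indices. By (11), the first and last are at distance at least $1/t_{l+1}$ from the endpoints. The $j$th index from either end is at distance at least $j-1$ from that end. Since $j!\ge(j/e)^j$, the product of the left-hand sides over period $l$ is at least $e^{-O(t_l)}$. As $t_l$ grows geometrically, the product over periods $n_0,\dots,n$ is at least $e^{-O(t_n)}$.

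Now suppose that the conclusion fails. Then $\asymp t_n$ indices of period $n$, namely those with $\phi_k\in[\varepsilon,2\varepsilon]$, have $|1-s_k|\ge\sqrt{\mu_k}-1$. Immediately after them,

$$\log|W_k|\ge-k_0-O(t_n)+c't_n\log t_n$$

for a constant $c'>0$. The right-hand side is positive for large $k_0$, which contradicts $|W_k|\le1$. ∎

## B Proof of Lemma 2

Let $\bar c=\varepsilon\sqrt\theta/2$, so that $2/K=\bar c/4$. Since $\gamma_k=o(1)$, (7) gives $s_kc_k^2\ge\theta/4$. Therefore

$$|1-s_k|\,c_k\ge\frac{\sqrt\theta}2\,\big|s_k^{1/2}-s_k^{-1/2}\big|\ge\frac{\sqrt\theta}2\,|\log s_k|\ge\bar c.\qquad\text{(see (10))}$$

It follows from (9) that

$$\|q_{k+1}\|\ge\big(\bar c-2/K-o(1)\big)\|g_k\|\ge\frac{\bar c}2\|g_k\|,\qquad\|p_{k+1}\|\le2\|g_k\|.$$

Thus $c_{k+1}\ge\bar c/5$. The first inequality in (7) now gives $\gamma_{k+1}(\mu_{k+1}\bar c^2/25-\lambda_h)\le1$, as required. ∎

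## C Proof of Lemma 3

**A window before the resonance.** Put

$$e_k=1-\mu_k/\mu=1-(k/t_{n+1})^a,\qquad M=\lfloor(1-2\chi)\log_{1/\theta}\mu\rfloor,\qquad\nu=M^{-2}.$$

Let $J$ be the interval of indices $k<t_{n+1}$ with

$$2\log_\theta e_k\in M+\tfrac12+[\nu,2\nu]. \tag{16}$$

On $J$ we have $e_k\asymp\bar e:=\mu^{-1/2+\chi}$. Hence $J\subset I$ and $|J|\asymp t_{n+1}\bar e\nu$, which is much larger than $M^3$.

We claim that every block of $M^3$ consecutive indices in $J$ contains a step $\gamma_k\ge\mu^{-3\chi}$. The lemma follows from this claim, because

$$\sum_{k\in J}\gamma_k\ge\lfloor|J|/M^3\rfloor\,\mu^{-3\chi}\asymp t_{n+1}\,\mu^{-1/2-2\chi}M^{-5}$$

and $M\asymp\log\mu$. Suppose then that all steps in some block are smaller than $\mu^{-3\chi}$. All indices below belong to this block.

**Two kinds of steps.** Let $\tau_k=\|q_k\|/\|p_k\|$. By (7),

$$\theta-O(\mu^{-3\chi})\le\frac{s_k\tau_k^2}{1+\tau_k^2}\le1+O(\mu^{-3\chi}). \tag{17}$$

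Since $s_k\le\mu^{1-3\chi}$, this and the hypothesis give, for a constant $c>0$,

$$c\,\bar e\,\mu^{\chi/2}\le\tau_k\le\mu^{3/4}. \tag{18}$$

The grid point $1/\mu$ passes the line search, because $\mu_k+\lambda_h\le\mu$. Thus $s_k=(1-e_k)\theta^{-j}$ for an integer $j\ge0$.

Call the step *damping* if $j=0$. In that case $|1-s_k|=e_k$, and (17) gives $\tau_k\ge\sqrt{\theta/2}$. Call it *amplifying* if $j\ge1$. Since $\theta<1/2$, the factor $s_k-1$ then exceeds a constant larger than $1$, and (17) gives $\tau_k\le1$ and $(s_k-1)\tau_k\asymp1/\tau_k$.

For both kinds,

$$\tau_{k+1}=|1-s_k|\,\tau_k\,\big(1+O(\mu^{-\chi})\big). \tag{19}$$

To see this, divide (9) by $\|p_k\|$ to obtain

$$\frac{\|q_{k+1}\|}{\|p_k\|}=|1-s_k|\tau_k+O\big(\mu^{-1/2}+\gamma_k(1+\tau_k)\big),\qquad\frac{\|p_{k+1}\|}{\|p_k\|}=1+O\big(\gamma_k(1+\tau_k)\big).$$

For a damping step, the main term is $\asymp\bar e\tau_k$, and $\gamma_k(1+\tau_k)=O(\tau_k/\mu)$, which is also $O(\mu^{-1/4})$. For an amplifying step, the main term is bounded away from zero, and both errors are $O(\mu^{-3\chi})$. This proves (19).

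**The two kinds alternate.** By (18) and (19), a run of steps of one kind has length $O(M)$. Hence, among the first $O(M)$ indices, some amplifying step $k$ is followed by a damping step.

For such a pair, $\tau_{k+2}\asymp\bar e/\tau_k$. Applying the lower bound in (18) at $k$ and at $k+2$ shows that both $\tau_k$ and $\tau_{k+2}$ are $O(\mu^{-\chi/2})$. So step $k+2$ is amplifying. Then $\tau_{k+3}\asymp1/\tau_{k+2}$ exceeds $1$, so step $k+3$ is damping. By induction the two kinds alternate for the rest of the block, and $\tau_k^2=O(\mu^{-\chi})$ at each of these amplifying steps.

**Rounding to the grid breaks the alternation.** Number these amplifying steps by $i=0,1,\dots$. At the $i$th one, let $j_i$ be its exponent $j$, and set $\ell_i=2\log_\theta\tau_k$ and $f_i=\ell_i-j_i$. By (17) and (18),

$$0\le\ell_i\le M,\qquad-o(1)\le f_i\le1+o(1). \tag{20}$$

At these steps, $s_k-1=\theta^{-j_i}(1+O(\mu^{-\chi}))$. Using (19) twice and then (16), we find that

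$$\ell_{i+1}=\ell_i-2j_i+M+\tfrac12+\nu_i=M+\tfrac12+\nu_i-\ell_i+2f_i,\qquad\nu_i\in[\nu/2,3\nu]. \tag{21}$$

Here the errors $O(\mu^{-\chi})=o(\nu)$ have been absorbed into $\nu_i$.

Along even $i$, the fractional part of $\ell_i$ therefore advances, modulo $1$, by amounts in $[\nu,6\nu]$. There are at least $M^3/5$ even indices, which is far more than $2/\nu$. So the fractional part lies in $[1/8,1/4]$ for at least $M^2/48-1$ consecutive even indices.

At each of them, (20) and (21) force $f_i\in[1/8,1/4]$ and $f_{i+1}=f_i+\frac12+\nu_i$. Consequently,

$$\ell_{i+2}-\ell_i=2(f_{i+1}-f_i)+\nu_{i+1}-\nu_i\ge1.$$

Thus $\ell_i$ increases by at least $M^2/48-1>M$, contradicting (20). ∎

## D Proof of Theorem 1

Let $\xi_k=\mu_k^{-1/N}$, so that $\mu_k=\xi_k^{-N}$ and $k\asymp\xi_k^{-E}$. Write $\eta_k$ and $\varrho_k$ for the values of $\eta$ and $\varrho$ at $u_k$, and set

$$\zeta_k=-\log(\mu_kx_k^N),\qquad\omega_k=\gamma_kx_k^{D-2},\qquad\Gamma_k=\sqrt{\mu_k}\,\xi_k^{D-2}.$$

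By (12), $\Gamma_k=o(1)$ and $1/k=o(\Gamma_k)$. Call the state at time $k$ *admissible* if $x_k>0$ and

$$\log(\theta/2)\le\zeta_k\le\varepsilon,\qquad|\eta_k|\le3,\qquad|w_k|\le R,\qquad\|y_k\|\le k_0^{-\delta/2},\qquad\|q_k\|\le\Gamma_k. \tag{22}$$

### D.1 One iteration

Suppose that the states at times $k_0,\dots,k$ are admissible. Then $x_k\asymp\xi_k$. Since $\nabla h$ is bounded, the bound on $q_k$ gives $z_k=O(1/\mu_k)$. Thus $\Psi=1$ near $u_k$, and the definition of $q_k$ yields

$$\mu_kz_k=(1,1,0)+o(1),\qquad\varrho_k=e^{\zeta_k}(1+o(1)). \tag{23}$$

Differentiating (14), we find at $u_k$ that

$$\begin{aligned}\partial_xh&=x^{D-1}\big(1-\varrho+O(x)\big),\\ \partial_vh&=x^{D-1}\big(\partial_\eta F+O(x)\big),\\ \partial_wh&=x^{D+1}\partial_wF-K_0x^ES(\eta).\end{aligned} \tag{24}$$

In particular, $\|p_k\|=O(\xi_k^{D-1})$. The choice of $K_0$ gives

$$K_0x_k^E=K(2e^{-\zeta_k})^{1/a}/k\in[K/k,\ K_1/k]. \tag{25}$$

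Since $\sum1/k\le1+\Theta/a$ over a period, the last term of $\partial_wh$ moves $w$ by at most $\Delta$ per period.

From (23) and (24),

$$\begin{aligned}\zeta_{k+1}&=\zeta_k-a\log(1+1/k)+N\omega_k\big(1-e^{\zeta_k}+o(1)\big),\\ \eta_{k+1}&=\eta_k-(\omega_k/x_k)\big(\partial_\eta F+o(1)\big),\\ w_{k+1}&=w_k+O(\omega_kx_k^3).\end{aligned} \tag{26}$$

All three increments are $o(1)$, and $x_{k+1}>0$. The bound $\zeta\le\varepsilon$ is preserved because $\zeta$ decreases on $[\varepsilon/2,\varepsilon]$. Likewise, (F1) and its mirror image preserve $|\eta|\le3$.

The last term in the first line of (26) is nonnegative when $\zeta_k\le-\varepsilon/2$, and it is always $o(1)$. By induction, for $k_0\le i\le j\le k+1$,

$$\zeta_j\ge\min\{\zeta_i,-\varepsilon\}-a\log(j/i). \tag{27}$$

We next bound $q_{k+1}$, distinguishing two cases.

- If $c_k^2\ge2/3$, then (7) gives $\gamma_k=o(1)$ and $\theta-o(1)\le s_k\le3/2+o(1)$. Hence $|1-s_k|\le1-\theta/2$. Also $\|g_k\|\le2\Gamma_k$.
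- If $c_k^2<2/3$, then $\|g_k\|\le2\|p_k\|$. Also $s_kc_k=\sqrt{s_k}\sqrt{s_kc_k^2}=O(\sqrt{\mu_k})$ by (7). Hence $\|g_k\|+s_k\|q_k\|=O(\sqrt{\mu_k}\,\xi_k^{D-1})=o(\Gamma_k)$.

In both cases, $\mu_kz_{k+1}=\mu_kz_k-s_kq_k=(1,1,0)+o(1)$, so (8) holds. Then (9) gives

$$\|q_{k+1}\|\le\big(1-\theta/2+o(1)\big)\Gamma_k\le\Gamma_{k+1}.$$

Finally, (5) and (8) give $\|y_{i+1}-y_i\|=O(i^{-1-\delta})$ for $k_0\le i\le k$. We will start with $\|y_{k_0}\|<k_0^{-\delta}$, so $\|y_{k+1}\|=O(k_0^{-\delta})$.

Thus the state at time $k+1$ is admissible, provided that the lower bound on $\zeta$ and the bound on $w$ hold. We check these two conditions along the way below.

### D.2 One period

Call an admissible state *positive* if

$$\zeta\ge-3\varepsilon,\qquad\eta\ge5/4,\qquad3/2\le w\le3+\Delta.$$

Call it *negative* if the same conditions hold with $(\eta,w)$ replaced by $(-\eta,-w)$.

Suppose that $|W_{k_0}|\ge e^{-k_0}$, that all states up to time $T_n$ are admissible, and that the state at $T_n$ is positive. We show that all states up to $T_{n+1}$ are admissible and that the state at $T_{n+1}$ is negative.

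By (27), $\zeta_k\ge-3\varepsilon-\Theta-o(1)\ge\log(\theta/2)$ up to time $T_{n+1}$. So admissibility can only be lost through $w$. Write $\xi=\xi_{T_n}$, and note that $\xi_k\asymp\xi$ throughout the period.

**Stage 1: a short step occurs.** As long as $\zeta$ has remained at least $-5\varepsilon$, (23) shows that (F2) applies. By (24)–(26), we then have

$$\eta_k\ge5/4,\qquad-\partial_wh(u_k)\ge K/k. \tag{28}$$

During this time $w$ increases by increments $o(1)$, and only the last term of $\partial_wh$ acts once $w\ge2$. Hence $3/2\le w\le3+2\Delta=R-1$.

By (27), this description covers all iterations with $\phi_k\le2\varepsilon$. At admissible states, $W_k=o(1)$. Lemma 1 therefore provides an index $k_1$ with $\phi_{k_1}\in[\varepsilon,2\varepsilon]$ and $\gamma_{k_1}\le\mu_{k_1}^{-1/2}$.

**Stage 2: the clock falls behind.** Let $k_2$ be the first index of the period with $\phi_{k_2}>\Theta-\varepsilon$. We show by induction that $\|g_k\|\ge K/k$ for $k_1\le k<k_2$.

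Suppose that this holds before time $k$, where $k\le k_2$. Lemma 2 gives $\gamma_i=O(1/\mu_i)$ for $k_1<i\le k$, and so

$$\sum_{i=k_1}^k\omega_i=O(\xi^{D-2})+O(\xi^{D-2+N-E})=o(1).\qquad\text{(see (12))}$$

Consequently, for $k_1\le i\le k$,

$$\zeta_i=\zeta_{k_1}-(\phi_i-\phi_{k_1})+o(1),\qquad w_i=w_{k_1}+o(1). \tag{29}$$

If $\zeta_k\le-\varepsilon$, then (24) gives $\partial_xh(u_k)\asymp\xi^{D-1}$, which exceeds $K/k$. Otherwise, (29) and Stage 1 show that $\zeta$ has remained at least $-5\varepsilon$ since time $T_n$, so (28) applies. This completes the induction.

At $k=k_2$, (29) gives $\zeta_{k_2}\le-\Theta+5\varepsilon$. Since $\theta<1/2$ and $\varepsilon\le1/20$, we obtain

$$e^{\zeta_{k_2}}\le2/3,\qquad3/2-o(1)\le w_{k_2}\le R-1+o(1). \tag{30}$$

**Stage 3: the latch switches.** Let $k_3$ be the first index in $[k_2,T_{n+1})$ with $\zeta_{k_3}\ge-\varepsilon$. If there is none, put $k_3=T_{n+1}$.

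For $k_2\le k<k_3$, the factor multiplying $N\omega_k$ in (26) lies in $[\varepsilon/2,1]$. Since $\zeta$ is bounded, summation gives

$$\sum_{k_2\le k<k_3}\omega_k=O(1),\qquad\text{and also}\qquad\partial_xh(u_k)\asymp\xi^{D-1}. \tag{31}$$

The same bound holds for every partial sum. Thus $w$ changes by only $o(1)$ in this stage and stays in $[1,R]$.

Suppose that $k_3<T_{n+1}$. By (30), $e^\zeta$ must rise from at most $2/3$ to at least $3/4$. The steps taken before it first reaches $3/4$ therefore satisfy $\sum\omega_k\ge N^{-1}\log(9/8)$, and they all have $\varrho_k\le4/5$.

By (F3), each of these steps with $\eta_k\ge-3/2$ decreases $\eta$ by at least $\omega_k/(2x_k)$. Since $x_k=o(1)$ and $\eta\le3$, the latch must drop below $-5/4$. The first part of (F3) keeps it there until time $k_3$. Hence $\eta_{k_3}\le-5/4$.

**Stage 4: the output follows.** Suppose again that $k_3<T_{n+1}$. For $k_3\le k\le T_{n+1}$, (27) gives $\zeta_k\ge-2\varepsilon-o(1)\ge-3\varepsilon$. The mirror image of (F2) then shows that $\eta_k\le-5/4$ and that $w_k$ decreases. As in Stage 1, $w_k\ge-3-\Delta$. Moreover, whenever $w_k\ge-3/2$,

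$$\partial_wh(u_k)\ge\tfrac12x_k^{D+1}\min_{[-R,3/2]}|Q'|\asymp\xi^{D+1}. \tag{32}$$

Whether or not Stage 4 occurs, we have now established admissibility up to time $T_{n+1}$.

**The burst completes the switch.** Suppose that $w_{T_{n+1}}>-3/2$, as is the case in particular when $k_3=T_{n+1}$. Then (31) applies on $[k_2,k_3)$, and (32) applies on $[k_3,T_{n+1})$. Since $w$ is bounded, on $I=[k_2,T_{n+1})$ we obtain, for a constant $c>0$,

$$\|p_k\|\ge c\,\xi^{D+1},\qquad\sum_{k\in I}\gamma_k=O(\xi^{-D-1}). \tag{33}$$

The hypotheses of Lemma 3 hold. Indeed, $\sqrt{\mu_k}/k\asymp\xi^{E-N/2}=o(\xi^{D+1})$ by (12). Also, (22) and (33) give

$$\|q_k\|/\|p_k\|=O(\mu_k^{1/2+3/N}),$$

which is at most $\mu_k^{3/4}$ because $N\ge14$.

Apply Lemma 3 with $\chi=1/(4N)$. Since $E-N/2\ge D+2$, it gives, for a constant $c'>0$,

$$\sum_{k\in I}\gamma_k\ge c'\,\xi^{-E+N/2+3/4}\ge c'\,\xi^{-D-5/4}.$$

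This contradicts (33) for large $k_0$. Hence $k_3<T_{n+1}$ and $w_{T_{n+1}}\le-3/2$, so the state at $T_{n+1}$ is negative. The mirror argument turns a negative state into a positive one.

### D.3 Starting points and conclusion

At $k_0=T_{n_0}$, take

$$y=0,\qquad x=\xi_{k_0},\qquad v=2x^2,\qquad w=2,\qquad z_2=1/\mu_{k_0},\qquad z_3=2e^{-k_0}.$$

Choose $z_1=(1-\partial_{z_1}\Phi)/\mu_{k_0}$. This is well defined because $\Phi$ is affine in $z_1$.

Then $q_{k_0}=(0,0,2\mu_{k_0}e^{-k_0})$ and $W_{k_0}=2e^{-k_0}$. Every inequality defining a positive state holds strictly, as do $\|y_{k_0}\|<k_0^{-\delta}$ and $|W_{k_0}|>e^{-k_0}$. They therefore hold on an open neighborhood $\mathcal O$ of this point.

For a run starting in $\mathcal O$, induction over the periods shows that every state is admissible. Hence $u_k$ is bounded, $(x_k,v_k,z_k)\to0$, $g_k\to0$, and $\|A(u_k)\|=O(k^{-a})$. The increments of $y_k$ are summable. Every cluster point of $u_k$ is feasible and has $x=0$, so it is a global minimizer. This proves the first assertion.

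The values $w_{T_n}$ are alternately at least $3/2$ and at most $-3/2$, while $w_{k+1}-w_k\to0$. Every number in $[-3/2,3/2]$ is thus a cluster point of $w_k$, which proves the second assertion. ∎

## E Proof of Proposition 1

Now $s_k=1/2$. Every step passes (4), because $\gamma_k(\mu_k+\lambda_h)\le1$. We maintain by induction the bounds

$$0<x_k\le2\xi_{k_0},\qquad\zeta_k\le\varepsilon,\qquad|\eta_k|\le3,\qquad|w_k|\le R.$$

Under these bounds, the recursion

$$\mu_kz_{k+1}=\tfrac12\mu_kz_k-\tfrac12\big(\nabla_zh(u_k)+\alpha y_k\big),$$

together with (5), keeps $y_k=o(1)$ and preserves (23). Formulas (24) and (26) then remain valid, since they only need $x_k=o(1)$ and bounded $\varrho_k,\eta_k,w_k$. The bounds on $\zeta$ and $\eta$ are preserved as in Appendix D.1.

Whenever $\zeta_k\ge-2$, (12) gives $\omega_k=O(\xi_k^{N+D-2})=o(1/k)$, and so $\zeta_{k+1}\le\zeta_k-a/(2k)$. Thus $\zeta$ falls below $-1$ within $O(k_0)$ iterations. Its increments are $o(1)$, so it never returns above $-1$. During these first iterations $\sum\omega_k=o(1)$, so $x$ changes by a factor $1+o(1)$ and $w$ changes by $o(1)$.

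Afterwards, (24) gives

$$x_k-x_{k+1}\ge\tfrac12\gamma_kx_k^{D-1},\qquad|v_{k+1}-v_k|+|w_{k+1}-w_k|=O(x_k-x_{k+1}).$$

The remaining path of $(x_k,v_k,w_k)$ therefore has length $O(\xi_{k_0})$. This closes the induction and shows that these coordinates converge. Finally, $z_k\to0$ by (23), and $x_k\to0$ because $\sum\gamma_k=\infty$. The limit is a global minimizer. ∎
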